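# The Exact Shape of Planner Overfitting in Large Random MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with a faulty model often does better if it lowers its discount factor or pretends that it will act epsilon-greedily. Existing theory supports this practice with worst-case upper bounds. We ask how large the benefit really is, and answer in closed form for large random MDPs whose learned model is deterministic and mispredicts a small fraction $p$ of transitions. At long horizons, trusting the model costs order $p^{1/2}$ reward per step. Epsilon-greedy planning reduces the cost to order $p^{2/3}$, and no planner has a better leading constant. The whole U-shaped curve is given by the Airy function. To leading order, it depends on the planning discount $\beta$ and the exploration rate $\epsilon$ only through $\beta(1-\epsilon+\epsilon/|A|)$.

## 1. Introduction

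A model-based agent estimates its environment and then optimizes against the estimate. Jiang et al. (2015) showed that it can pay to optimize with too small a discount factor. Arumugam et al. (2018) found that it can also pay to optimize over epsilon-greedy policies. On random MDPs, their two regularizers produced nearly mirror-image loss curves. They suggested that exploration might act as a shorter horizon, and left open whether tuning both parameters would help.

The bounds in these papers add a bias term to an estimation term. A U-shaped upper bound does not establish that the loss is U-shaped, and it does not measure what regularization gains. This paper asks whether the gain is a constant factor or a change in the rate at which model errors become lost reward.

We show that the rate changes, by computing the loss curve itself. The reason is that a far-sighted planner gives up immediate reward to stay in states whose modeled value is far above average. Each model error wipes out this lead. Both regularizers shrink the lead, and they do so according to the same limiting equation.

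Section 2 defines the setting and Section 3 states the result. Section 4 analyzes values in the learned model. Section 5 analyzes the states that the policy visits and completes the proof. Section 6 discusses earlier work and Section 7 concludes.

## 2. Definitions

Fix the number of actions $k=|A|\ge2$ and a reward distribution with a density on $[0,1]$. For every state–action pair, independently draw a reward $R(s,a)$, uniform states $z_0,\dots,z_n$, and a probability vector $(\omega_0,\dots,\omega_n)$. The law of this vector is the same for all pairs and does not depend on $|S|$. The environment $M$ moves to $z_j$ with probability $\omega_j$ and has discount $\gamma<1$. The learned model $\hat M$ has the correct rewards and always moves to $z_0$. Its *error rate* is $p=1-\mathbb E\omega_0$.

This setting includes the maximum likelihood model of a sparse random MDP with one sample per pair: call the sampled successor $z_0$. It also includes a deterministic random MDP in which a fraction $p$ of the successors were recorded at random.

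The planner chooses $\beta\in[0,1)$ and $\epsilon\in[0,1]$ and solves the epsilon-greedy Bellman equations in $\hat M$:
$$Q(s,a)=R(s,a)+\beta V(z_0(s,a)),\qquad V(s)=(1-\epsilon)\max_aQ(s,a)+\frac\epsilon k\sum_aQ(s,a).$$
It deploys the $\epsilon'$-greedy policy $\pi$ for $Q$. The bounds of Arumugam et al. concern $\epsilon'=\epsilon$, while $\epsilon'=0$ uses the noise only for planning. With a uniform start state, the reward per step is
$$J=\lim_{|S|\to\infty}(1-\gamma)\,\mathbb EV^\pi_M .$$

Let $\eta=\epsilon(1-1/k)$ and $\eta'=\epsilon'(1-1/k)$ be the probabilities of a non-greedy action. Define
$$\delta=1-\beta(1-\eta),\qquad \tau=1-\gamma(1-p)(1-\eta').$$
The planner expects its plans to be interrupted at rate $\delta$. They are actually interrupted at rate $\tau$.

Let $\psi(z)=\log(k\,\mathbb Ee^{zR})$. Since $R$ has no atoms, $z\psi'(z)-\psi(z)$ increases from $-\log k$ to $\infty$ on $z\ge 0$. Let $\theta$ be its root, and put $m=\psi'(\theta)$ and $\sigma^2=\psi''(\theta)$. Then $\xi=R-m$ satisfies
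$$k\,\mathbb Ee^{\theta\xi}=1,\qquad k\,\mathbb E\xi e^{\theta\xi}=0,\qquad k\,\mathbb E\xi^2e^{\theta\xi}=\sigma^2.\tag{1}$$
The number $m$ is the best average reward along a path in a $k$-ary tree with independent rewards (Biggins, 1976). We call $m-J$ the *shortfall*. It differs from the usual planning loss per step by a quantity that does not depend on the planner.

Finally, $\mathrm{Ai}$ is the Airy function, the decaying solution of $f''(y)=yf(y)$. Its largest zero is $-\alpha\approx-2.338$.

## 3. The Overfitting Curve

**Theorem 1.** *Let*
$$\ell=\Big(\frac{\sigma^2}{2\theta\delta}\Big)^{1/3},\qquad q=\frac{2\tau\ell^2}{\sigma^2},\qquad F(q)=\frac2q\Big(\frac1q-\frac{\mathrm{Ai}'(q-\alpha)}{\mathrm{Ai}(q-\alpha)}\Big).$$
*If the parameters vary in any way such that $\delta\to0$ and $\tau\to0$, then*
$$m-J\sim\frac\alpha3\,\delta\ell+\tau\ell F(q).$$

Taylor expansion gives $F(0+)=2\alpha/3$. As $q\to\infty$, the relation $\mathrm{Ai}'(y)/\mathrm{Ai}(y)\sim-\sqrt y$ gives $F(q)\sim2/\sqrt q$. With $c_*=\alpha(\sigma^2/2\theta)^{1/3}$, the theorem therefore yields
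$$m-J\sim\begin{cases}\dfrac{c_*}3\big(\delta^{2/3}+2\tau\delta^{-1/3}\big)&\text{if }\tau\ll\delta^{2/3},\\[2mm] \sigma\sqrt{2\tau}&\text{if }\tau\gg\delta^{2/3}.\end{cases}\tag{2}$$
The first line is a U with its minimum at $\delta=\tau$. The second is the plateau reached by a planner that overfits completely. For two actions and uniform rewards, $m\approx0.815$, $\sigma\approx0.176$ and $c_*\approx0.335$.

**Corollary 1.** *In (a)–(c), let $p\to0$ with $1-\gamma=o(p^{3/2})$.*

*(a) Certainty equivalence ($\beta=\gamma$, $\epsilon=\epsilon'=0$) has shortfall $\sim\sigma\sqrt{2p}$.*

*(b) If $\epsilon'=0$ and $\delta\sim p$, the shortfall is $\sim c_*p^{2/3}$. This holds in particular for $\beta=\gamma$ and $\epsilon=pk/(k-1)$. Every rule that maps $\hat M$ to a stationary policy has shortfall at least $(1-o(1))c_*p^{2/3}$.*

*(c) If $\beta=\gamma$, $\epsilon'=\epsilon$ and $\eta\sim xp$ with $x>0$, the shortfall is $\sim c_*p^{2/3}(x^{2/3}+\frac23x^{-1/3})$. The minimum is $3^{1/3}c_*p^{2/3}$, at $x=1/3$.*

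*(d) Let $p=0$, $\epsilon\to0$ and $1-\gamma=o(\epsilon^{3/2})$. Compared with the optimal policy, the optimal $\epsilon$-greedy policy loses $\sim c_*\eta^{2/3}$ per step. The $\epsilon$-greedy policy for $Q^*$ loses $\sim\sigma\sqrt{2\eta}$.*

*Proof.* Substitute in (2). The lower bound in (b) also uses Lemma 1 below. In (d), the optimal policy has $\delta=\tau=1-\gamma$, so its own shortfall is $o(\eta)$. ∎

Thus tuning both parameters gains nothing to leading order. Also, an agent that really takes its random actions still beats certainty equivalence by an unbounded factor.

## 4. Values in the Learned Model

Throughout the proof, $\delta$ and $\tau$ are small. The positive constants $c,C$ may depend on $k$, the reward law and fixed test functions, but not on the other parameters.

### 4.1 Reduction to a Tree

**Lemma 1.** *Let $\tau_0=1-\gamma(1-p)$. Solve the planner's equations on the infinite $k$-ary tree with independent edge rewards. Let $r_t$ be the reward at time $t$ of the deployed policy, started at the root. Then*
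$$J=\tau_0\sum_{t\ge0}(1-\tau_0)^t\,\mathbb Er_t.$$
*As $|S|\to\infty$, no rule mapping $\hat M$ to a stationary policy does better than $\beta=1-\tau_0$, $\epsilon=\epsilon'=0$.*

*Proof.* Given $\hat M$, the transition rows of $M$ are independent. Their means form the kernel that follows $\hat M$ with probability $1-p$ and otherwise restarts uniformly. For any rule, trajectories in $M$ and in this kernel can be coupled until a state repeats. A fixed-depth neighborhood of the start is a tree with probability tending to one, so the two expected values differ by $o(1)$.

Under the restarting kernel, the normalized discounted weight of being $t$ steps past the latest start is
$$(1-\gamma)(1-p)^t\Big(\gamma^t+p\sum_{j>t}\gamma^j\Big)=\tau_0(1-\tau_0)^t.$$
Performance is therefore, up to $o(1)$, the normalized value in $\hat M$ at discount $1-\tau_0$. This proves the second claim.

For the first, the depth-$h$ neighborhood of a state determines its $Q$-values within $\beta^h/(1-\beta)$, and ties on the tree have probability zero. Hence any fixed number of steps in $\hat M$ converge in law to those on the tree. ∎

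Let $V$ be the root value, and put
$$X=V-\mathbb EV,\qquad g=(1-\beta)\mathbb EV,\qquad \Delta=m-g.$$
We call $X$ the *lead* and write $\nu$ for its law. Action $a$ at the root has reward $R_a$ and reaches a child with lead $X_a$. These variables are independent. With $Z_a=R_a+\beta X_a$,
$$X+g=(1-\epsilon)\max_aZ_a+\frac\epsilon k\sum_aZ_a.\tag{3}$$
Take $\xi=R_1-m$ and define
$$Y=\frac\epsilon k\sum_{a\ge2}Z_a-\eta R_1,\qquad d(x)=\Delta-\delta x,\qquad \Phi_x=x+\xi+d(x)+Y,$$
$$G_x=\{R_1+\beta x>\max_{a\ge2}Z_a\},\qquad B_x=G_x\cap\{|Y|\le1\}.$$
If $X_1=x$, then action 1 is greedy exactly on $G_x$, and there $X=\Phi_x$. Both $\Phi_x$ and $G_x$ increase with $x$.

Leads always range over $[-\mathbb EV,\infty)$. Values are nonnegative and $V\le\max_aQ_a$, so
$$\Phi_x\le x+1\quad\text{on }G_x.\tag{4}$$

Define the operators
$$\mathcal Kh(x)=k\,\mathbb E[h(\Phi_x);G_x],\qquad \mathcal R=\tau\sum_{t\ge0}(1-\tau)^t\mathcal K^t.$$
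By symmetry among the actions, if a tree has density $h(X)$ relative to the original law, then its greedy subtree has density $\mathcal Kh(X)$. In particular,
$$\int\mathcal Kh\,d\nu=\int h\,d\nu.\tag{5}$$

Put $w=\mathcal R1$ and $W(x)=e^{-\theta x}w(x)$. The function $w$ is nondecreasing, and
$$w=\tau+(1-\tau)\mathcal Kw,\qquad\int w\,d\nu=1.\tag{6}$$

### 4.2 General Bounds

**Lemma 2.** *We have $\Delta\ge0$, $\mathbb E|X|\le C$ and $\mathbb E|Y|\le C\delta$. For some constant $c_0\in(0,\theta)$,*
$$\Pr(B_x^c)\le C(e^{-c_0x}+\delta)\qquad(x\ge0).$$
*Moreover, $w(x)$ is finite for $x\le c/\delta$.*

*Proof.* Let $S_t$ be the largest reward sum along a path of length $t$. Jensen's inequality gives $\mathbb ES_t\le t\psi(\theta)/\theta=mt$. Summation by parts along each path gives $V\le(1-\beta)\sum_{t\ge1}\beta^{t-1}S_t$. Thus $g\le m$.

Taking expectations in (3), as in the argument of Dekking and Host (1991),
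$$1\ge g\ge(1-\epsilon)\beta\,\mathbb E\max(X_1,X_2)=\tfrac12(1-\epsilon)\beta\,\mathbb E|X_1-X_2|\ge\tfrac12(1-\epsilon)\beta\,\mathbb E|X|.$$
This bounds $\mathbb E|X|$. It also bounds $\mathbb E|Y|$, since $\epsilon\le2\delta$.

Consequently $\Pr(B_x)\ge3/4$ for all $x$ above some constant. Suppose also that $x\le1/\delta$. On $\{X_1>x\}\cap B_x$, action 1 is greedy and $X>x-3$. By symmetry,
$$\Pr(X>x-3)\ge\tfrac{3k}4\Pr(X>x).$$
Iteration gives $\Pr(X>x)\le Ce^{-c_0\min(x,1/\delta)}$. Now use $\Pr(G_x^c)\le k\Pr(X>x-2)$ and $\Pr(|Y|>1)\le C\delta$.

Let $r^*>m$ be the essential supremum of $R$. That of $X$ is $(r^*-g)/(1-\beta)\ge(r^*-m)/\delta$. Below it, $w(x)\le1/\Pr(X>x)<\infty$. ∎

**Lemma 3.** *Let $L$ be large with $L\le20\ell$, let $d=O(L^{-2})$, and put $D=\xi+d+Y$. For a fixed smooth $\phi$, uniformly for bounded $y=x/L\ge0$,*
$$k\,\mathbb E\Big[e^{\theta D}\phi\Big(\frac{x+D}L\Big);B_x\Big]=(1+\theta d)\phi(y)+\frac{\sigma^2}{2L^2}\phi''(y)+O(L^{-3}+e^{-c_0x}).$$
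*With $\{|Y|\le1\}$ in place of $B_x$, the formula holds for bounded $y$ of either sign, with error $O(L^{-3})$.*

*Proof.* By Lemma 2, replacing $B_x$ by $\{|Y|\le1\}$ costs $O(e^{-c_0x}+\delta)$. Deleting $Y$ and then this event costs $O(\delta)$, and $\delta=O(L^{-3})$. Expand what remains by Taylor's theorem and apply (1). ∎

We will use the following **maximum principle**. Let $\mathcal P$ be a positive linear operator such that $\mathcal P\chi(x)$ depends only on the values of $\chi$ in $[x-3,x+3]$. Call a point of a bounded interval *interior* if it is more than 3 from both ends. On that interval, suppose that:

- $W$ is bounded away from $0$ and $\infty$, and $\mathcal PW\le W$ at interior points;
- $\chi$ is bounded and, for some $s>0$, satisfies $\mathcal P\chi\ge\chi+s$ at interior points where $\chi>0$.

If $t=\sup\chi/W$ is positive, then it equals the supremum over non-interior points. Indeed, $\chi+s\le t\,\mathcal PW\le tW$ at interior points where $\chi>0$.

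Set $\lambda=\Delta/(\delta\ell)$, and note that $\theta\delta\ell=\sigma^2/(2\ell^2)$.

**Lemma 4.** *We have $0\le\lambda\le9$.*

*Proof.* Since $\lambda$ does not depend on $\tau$, form $w$ with $\tau=\delta$. Suppose $\lambda>9$. Let $D=\xi+9\delta\ell-\delta x+Y$, so that $x+D\le\Phi_x$, and define
$$\mathcal P\chi(x)=(1-\delta)k\,\mathbb E[e^{\theta D}\chi(x+D);B_x].$$
By (6) and the monotonicity of $w$, we have $\mathcal PW\le W$.

On $|x/\ell-4|\le\pi$, take $\chi(x)=\phi(x/\ell)$ with $\phi(y)=\frac12+\cos(y-4)$. Wherever $\phi>0$,
$$\phi''+(9-y)\phi\ge\phi''+\phi=\tfrac12.$$
Lemma 3 gives $\mathcal P\chi\ge\chi+c\ell^{-2}$ there. But $\chi$ is positive at the center and negative near both ends, which contradicts the maximum principle. ∎

### 4.3 The Tail of the Lead

For $L\le20\ell$ and $b=L/\ell$, we have
$$\theta d(Ly)=\frac{\sigma^2}{2L^2}\,b^2(\lambda-by).$$
Let $h(x)=e^{\theta x}\phi(x/L)$, where $\phi$ is smooth and compactly supported. By (4), the event $|Y|>1$ contributes $O(\delta e^{\theta x})$ to $\mathcal Kh(x)$. If $\phi$ is supported in $(0,\infty)$, Lemma 3 therefore gives, for bounded $y=x/L$,
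$$e^{-\theta x}(\mathcal Kh-h)(x)=\frac{\sigma^2}{2L^2}\big[\phi''+b^2(\lambda-by)\phi\big](y)+O(L^{-3}).\tag{7}$$
If instead $\phi\ge0$ has arbitrary compact support, dropping $G_x$ shows that (7) holds with $\le$. In the same way, for $0<z\le\theta$ and $x\ge-\ell$,
$$e^{-zx}(\mathcal Ke^{z\,\cdot})(x)\le e^{zd(x)}\,k\,\mathbb Ee^{z\xi}+C\delta.\tag{8}$$

Define $\mu(dx)=e^{\theta x}\nu(dx)$ and $N(x)=\mu((-\infty,x])$. Let $\mu_L$ be the image of $\mu/N(L)$ under $x\mapsto x/L$. Put $f_b(y)=\mathrm{Ai}(by-\alpha)$ for $b>0$, and $f_0(y)=y$.

**Lemma 5.** *There is a constant $L_0$ such that $N(2L)\le CN(L)$ for all $L\ge L_0$. As $\delta\to0$,*
$$\Delta\sim\alpha\delta\ell=c_*\delta^{2/3}.$$
*If $L\to\infty$, $L\le\ell$ and $L/\ell\to b$, then $N(L)\to\infty$, and $\mu_L$ converges vaguely on $\mathbb R$ to a positive multiple of $f_b(y)1_{y>0}\,dy$.*

*Proof.* **Doubling.** Choose $L_0$ large. Then $N(L_0)\ge c$, because $\mathbb E|X|\le C$.

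First let $L_0\le L\le20\ell$. Take a smooth $\phi$, compactly supported in $(0,\infty)$, that is nonnegative left of 2, nonpositive right of 2, and equal to $e^{K(2-y)}-1$ on $[1,2]$. For a large constant $K$, the bracket in (7) is at least 1 on $[1,2]$. Applying (5) to the positive part of $h$ gives
$$0\ge\int_{x\le2L}(\mathcal Kh-h)\,d\nu\ge cL^{-2}\big(N(2L)-N(L)\big)-CL^{-2}N(L).$$

Next apply (5) to $e^{\theta x}$, which is integrable because $X$ is bounded. Use (4) below $-\ell$ and (8) above it. Since $d(x)\le-11\delta\ell$ for $x\ge20\ell$,
$$0\le ke^{\theta(1-\ell)}+C\ell^{-2}N(20\ell)-c\ell^{-2}\mu((20\ell,\infty)).$$
Hence $\mu(\mathbb R)\le CN(20\ell)\le C'N(\ell)$, and doubling holds for all $L\ge L_0$.

**The limiting equation.** By doubling and Lemma 4, we may pass to a subsequence along which $\mu_L\to\mu_\infty$ vaguely and $\lambda\to\lambda_\infty$. Since $N(-\zeta L)\le e^{-\theta\zeta L}$ for every $\zeta>0$, the limit is supported on $[0,\infty)$ and $\mu_\infty([0,1])\ge1$.

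Let $\phi$ be supported in $[1-K,K-1]$. Both $h$ and $\mathcal Kh$ vanish for $x\le-KL$. For $x\ge KL$, only $|Y|>1$ contributes, so $|\mathcal Kh(x)|\le C\delta e^{\theta KL}$. Doubling gives $\nu([KL,\infty))\le Ce^{-\theta KL}N(L)$. This range thus contributes $O(L^{-3}N(L))$ to (5).

Multiply (5) by $L^2/N(L)$ and use (7). In the sense of distributions,
$$\mu_\infty''+b^2(\lambda_\infty-by)\mu_\infty$$
is zero on $(0,\infty)$ and nonnegative on $\mathbb R$. A nonnegative distribution is a measure. Hence $\mu_\infty''$ is locally a finite signed measure, and $\mu_\infty$ has a continuous density $f$ on $\mathbb R$. This density is nonnegative and nonzero, and satisfies
$$f(0)=0,\qquad f''=b^2(by-\lambda_\infty)f\quad(y>0).$$

**Identification.** First take $L=\ell$. Then $f$ is integrable, so it is a multiple of $\mathrm{Ai}(y-\lambda_\infty)$. It vanishes at 0 and never changes sign afterward, which forces $\lambda_\infty=\alpha$. Every subsequential limit has this property, so $\lambda\to\alpha$.

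For general $L$, the equation and $f(0)=0$ now make $f$ a multiple of $f_b$. The multiple is fixed by $\int_0^1f=1$. Finally, the limit has no atom at 0, so $N(L_0)/N(L)\to0$. ∎

## 5. Performance in the Environment

From now on, $L=\min(\ell,\sigma/\sqrt{2\tau})$. It suffices to prove Theorem 1 along sequences for which
$$L/\ell\to b,\qquad 2\tau L^2/\sigma^2\to\kappa.$$
Here $\max(b,\kappa)=1$. Let $U(y)=\kappa+b^2(by-\alpha)$. The decaying solution of $H''=UH$ is, up to a constant,
$$H(y)=\mathrm{Ai}(by-\alpha+\kappa/b^2)\quad(b>0),\qquad H(y)=e^{-y}\quad(b=0).$$
It is positive on $(0,\infty)$.

### 5.1 Greedy Deployment

When $\epsilon'=0$, the lead of a state weighted as in Lemma 1 has law $w\,d\nu=W\,d\mu$. Lemma 5 describes $\mu$, so it remains to describe $W$.

**Lemma 6.** *Let $\hat W=W/W(21L)$. Then $\hat W(x)\le Ce^{-x/(2L)}$ for $x\ge0$, and $\hat W(Ly)\to H(y)/H(21)$ locally uniformly on $(0,\infty)$.*

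*Proof.* With $D=\Phi_x-x$, let
$$\mathcal P\chi(x)=(1-\tau)k\,\mathbb E[e^{\theta D}\chi(x+D);B_x].$$
Then $\mathcal PW\le W$. For $\chi(x)=\phi(x/L)$ and bounded $y=x/L\ge0$, Lemmas 3 and 5 give
$$\mathcal P\chi-\chi=\frac{\sigma^2}{2L^2}\big(\phi''-U\phi+o(1)\big)+O(e^{-c_0x}).\tag{9}$$

**The bound for $x\le20L+4$.** Take $\phi(y)=e^{K(22-y)}-1$, with $K$ so large that $\phi''-U\phi\ge1$ on a neighborhood of $[0,22]$. By (1) and strict convexity, $k\,\mathbb Ee^{(\theta-c_0)\xi}>1$. Hence, for some constant $x_0$,
$$\mathcal Pe^{-c_0\,\cdot}\ge(1+c)e^{-c_0\,\cdot}\quad\text{on }[x_0,23L].$$
For a large constant $K'$, the function $\chi(x)=\phi(x/L)+K'e^{-c_0x}$ therefore satisfies $\mathcal P\chi\ge\chi+cL^{-2}$ wherever it is positive in this interval. It is negative near $23L$.

Given $0\le x\le20L+4$, let $x'=\max(x,x_0)$. The maximum principle on $[x',23L]$ and the monotonicity of $w$ give
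$$\frac{\chi(21L)}{W(21L)}\le\sup_{[x',x'+3]}\frac\chi W\le\frac C{W(x)}.$$
Thus $\hat W(x)\le C$. In particular, $\tau\le w(0)\le CW(21L)$.

**The bound for larger $x$.** Put $z=\theta-1/(2L)$ and $\bar w(x)=C_1W(21L)e^{z\max(x,20L)}$. For a large constant $C_1$, we already know that $w\le\bar w$ up to $20L+4$. Beyond that point, $\Phi_x\ge20L$ whenever $|Y|\le1$, so the estimate (8) applies to $\bar w$:
$$(1-\tau)\mathcal K\bar w\le\Big[1+\frac{\sigma^2}{2L^2}\Big(\frac14-U(20)+o(1)\Big)\Big]\bar w.$$
If $b=1$, then $U(20)>17$. If $\kappa=1$, then $U(20)\ge1+20b^3-3b^2\ge0.99$. Also $\tau=o(L^{-2})\bar w$. Hence $\tau+(1-\tau)\mathcal K\bar w\le\bar w$ beyond $20L+4$. By induction, every partial sum of the series defining $w$ is at most $\bar w$. This proves the first claim.

**Flatness on bounded distances.** By the first claim, (4) and (6),
$$\hat W=\mathcal P\hat W+O(L^{-3})\tag{10}$$
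for $x/L$ in compact subsets of $(0,\infty)$. Take any sequence of such points $x$. The functions $t\mapsto e^{\theta t}\hat W(x+t)$ are nondecreasing and locally uniformly bounded. By Helly's theorem, a subsequence converges pointwise to a nondecreasing function $\Gamma$ with $\Gamma(t)\le Ce^{\theta t}$.

Since $D-\xi\to0$ in probability and $\xi$ has a density, (10) yields $\Gamma(t)=k\,\mathbb E\Gamma(t+\xi)$. By (1), the bounded function $e^{-\theta t}\Gamma(t)$ equals its own convolution with a probability density. Such a function is constant (Choquet and Deny, 1960). Monotone functions with a continuous limit converge locally uniformly. Therefore
$$\sup_{|t|\le3}|\hat W(x+t)-\hat W(x)|\to0.\tag{11}$$

**Convergence.** Pass to a subsequence along which $\hat W(Ly)$ converges for every rational $y>0$. Every positive point lies inside an interval $[y_1,y_2]$ with rational ends that is short enough for two things to hold. First, some solution $H_1$ of $H_1''=UH_1$ takes the limiting values at both ends. Second, some concave quadratic $\phi\ge1$ satisfies $\phi''-U\phi\le-1$ on the interval.

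On $[Ly_1,Ly_2]$, let $\Theta(x)=\hat W(x)-H_1(x/L)$ and $t=\sup|\Theta(x)|/\phi(x/L)$. At non-interior points, $\Theta=o(1)$ by (11). At interior points, (9) and (10) give
$$|\Theta|\le\mathcal P|\Theta|+o(L^{-2})\le t\phi-ctL^{-2}+o(L^{-2}).$$
These two estimates force $t\to0$. So $\hat W(Ly)$ converges locally uniformly to a solution of the differential equation. That solution decays and equals 1 at $y=21$, which identifies it. ∎

We now combine Lemmas 5 and 6. Doubling makes $\mu_L$ grow at most polynomially, while $\hat W(Ly)$ is bounded near zero and decays exponentially. Negative $x$ contribute only $O(W(21L))$ to the integrals below, which is $o(W(21L)N(L))$. Since $\int w\,d\nu=1$, the product $W(21L)N(L)$ converges to a positive constant, and
$$\frac1L\int xw\,d\nu\to\bar y:=\frac{\int_0^\infty yHf_b\,dy}{\int_0^\infty Hf_b\,dy},\tag{12}$$
$$\int\Big(1+\frac{|x|}L\Big)w(x+1)\,\nu(dx)\le C.\tag{13}$$
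For the same reasons, the part of (13) outside $[\zeta L,L/\zeta]$ is *negligible*. We use this word for quantities that vanish when first $\delta,\tau\to0$ and then $\zeta\to0$.

### 5.2 Epsilon-Greedy Deployment

The next lemma shows that a non-greedy action has the same effect as a restart.

**Lemma 7.** *Weight time $t$ by $\tau_0(1-\tau_0)^t$. The subtree at the deployed policy's current state then has density $v(X)$ relative to the original law, where*
$$v=\mathcal Rv_0,\qquad\int v_0\,d\nu=1,\qquad0\le v_0\le1+o(1).$$

*Proof.* Moving to a uniformly chosen non-greedy child changes a density $h$ into
$$\mathcal Sh(z)=k\,\mathbb E[h(\Phi_{X_1});G_{X_1}\mid X_2=z].$$
Thus $v=\tau_0\sum_t\big((1-\tau)\mathcal K+(\tau-\tau_0)\mathcal S\big)^t1$. Grouping terms by the number of factors $\mathcal S$ gives $v=\mathcal Rv_0$, with
$$v_0=\frac{\tau_0}\tau\sum_{j\ge0}\Big(1-\frac{\tau_0}\tau\Big)^j(\mathcal S\mathcal R)^j1.$$
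Both operators preserve $\nu$-integrals. Fix $\Lambda\in(1,2)$. By induction on $j$, it suffices to show that eventually $\mathcal Sh\le\Lambda$ for every probability density $h\le\Lambda w$.

Extend $h$ and $w$ by zero below $-\mathbb EV$. For $y\le0$, define
$$I(y)=k\int_{[\zeta L,L/\zeta]}\mathbb Eh(x+\xi+y)\,\nu(dx).$$
All estimates below are uniform in $h$ and $z$. By (4) and (13), values of $X_1$ outside this window make a negligible contribution to $\mathcal Sh(z)$. Values inside contribute nothing if $z>L/\zeta+2$.

Otherwise, put $y=\min(\epsilon\beta z/k,0)$. Given $X_2=z$, for $x$ in the window,
$$\Phi_x=x-m+y+(1-\eta)R_1+\rho,$$
where $\rho$ is independent of $R_1$ and tends to zero in probability, uniformly. Since $R_1$ has a density, the total variation distance between $(1-\eta)R_1+\rho$ and $R_1$ tends to zero. On $G_x$, the function $h$ is evaluated only at points up to $x+1$, where it is at most $2w(x+1)$. So (13) gives $\mathcal Sh(z)\le I(y)$ up to a negligible error.

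The same comparison applied to $\int\mathcal Kh\,d\nu=1$, together with $\Pr(G_x)\to1$ in the window, shows that $I(0)-1$ is negligible.

By (13), $|I(y)-I(0)|\le C\,d_{\rm TV}(R+y,R)$. Choose a constant $y_0>0$ that makes this smaller than $(\Lambda-1)/2$ for $-y_0\le y\le0$. For $y<-y_0$, monotonicity of $w$, Lemma 6 and (1) give
$$I(y)\le\Lambda k\int_{[\zeta L,L/\zeta]}\mathbb Ew(x+\xi-y_0)\,\nu(dx)\le\Lambda e^{-\theta y_0}+o(1).$$
In both cases, taking $\zeta$ small gives $\mathcal Sh(z)\le\Lambda$ eventually. ∎

### 5.3 Proof of Theorem 1

Let $\bar X=\int xv\,d\nu$ be the policy's mean lead. Both $v$ and $w$ are probability densities, and $v\le(1+o(1))w$. Hence $\int|v-w|\,d\nu\to0$. By (12) and the negligible tails in (13), $\bar X\sim L\bar y$.

At the current state, relabel the greedy action as action 1. Equation (3) reads
$$R_1=g+X-(1-\delta)X_1-Y.$$
Average this identity under the law of Lemma 7.

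- The left side has mean $J+O(\tau)$, since the policy is greedy with probability $1-\eta'\ge1-\tau$.
- The mean of $|Y|$ is at most $2k\,\mathbb E|Y|\int w(x+1)\,\nu(dx)=O(\delta)$. This uses (4), (13) and the independence of $Y$ and $X_1$ under the original law.
- The variable $X_1$ has density $\mathcal Kv=(v-\tau v_0)/(1-\tau)$, so its mean is $\bar X/(1-\tau)+O(\tau)$.

Therefore
$$m-J=\Delta+\frac{\tau-\delta}{1-\tau}\,\bar X+O(\delta+\tau).\tag{14}$$

It remains to evaluate $\bar y$. For $q>0$, let $f(y)=\mathrm{Ai}(y-\alpha)$ and $h(y)=\mathrm{Ai}(y-\alpha+q)$. The Airy equation gives
$$(fh'-f'h)'=qfh,\qquad\big(f'h'-(y-\alpha)fh\big)'=qf'h-fh.$$
Integrating over $(0,\infty)$ and using $f(0)=0$,
$$q\!\int\! fh=f'(0)h(0),\qquad q\!\int\! yfh=2\!\int\! f'h,\qquad q\!\int\! f'h=\int\! fh-f'(0)h'(0).$$
Thus $\int yfh\big/\int fh=F(q)$, and this extends continuously to $q=0$.

If $b>0$, then $q\to\kappa/b^2$, and rescaling (12) gives $\bar X\sim\ell F(q)$. If $b=0$, then $q\to\infty$ and $\bar y=2$, so again $\bar X\sim2L=2\ell/\sqrt q\sim\ell F(q)$.

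The function $F$ is bounded and $\ell F(q)\to\infty$. Lemma 5 and (14) now give
$$m-J=\alpha\delta\ell+(\tau-\delta)\ell F(q)+o\big(\delta\ell+\tau\ell F(q)\big).$$
If $q\to0$, then $\alpha-F(q)\to\alpha/3$, as required. Otherwise $\delta\ell=\tau/(\theta q)=O(\tau)$, so all terms of order $\delta\ell$ are $o(\tau\ell F(q))$, and the formula holds again. ∎

## 6. Related Work

### 6.1 Regularizing Planners

Petrik and Scherrer (2008) and Jiang et al. (2015) bounded the loss from a reduced discount. Arumugam et al. (2018) introduced the epsilon-greedy regularizer and bounded its bias per step by $\epsilon/(1-\gamma(1-\epsilon))$. In the regime of Corollary 1(d), that worst-case bound tends to one, while the true bias is of order $\epsilon^{2/3}$. The qualitative advantage of planning for one's own exploration is familiar from the cliff-walking example of Sutton and Barto (1998).

Rathnam, Murphy and Doshi-Velez (2021) wrote both regularizers as averages of transition matrices. They proved that lowering the discount is equivalent to mixing with the uniform kernel, and the restart calculation in Lemma 1 is that equivalence. Epsilon-greedy planning mixes with a different, state-dependent kernel. We know of no earlier result that gives its loss curve or shows that it attains the optimal constant.

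### 6.2 Branching Random Walks

For $\epsilon=0$, the root value is the maximum of a discounted branching random walk (Athreya, 1985; Aldous and Bandyopadhyay, 2005). The closest mathematical work concerns maxima under slowly varying step distributions. Fang and Zeitouni (2012) found a correction of order $t^{1/3}$ at time $t$. Nolen, Roquejoffre and Ryzhik (2015), Maillard and Zeitouni (2016), and Mallein (2015) identified its Airy constant.

Substituting exponentially shrinking steps in Mallein's Theorem 1.3 produces $c_*$. The constant for pure discounting with a correct model should therefore be credited to these works. The density $\mathrm{Ai}(y-\alpha)^2$, which appears in (12) when $q\to0$, is known from Ferrari and Spohn (2005).

Theorem 1 differs from these results in two ways. For $\epsilon>0$, the value is not a maximum over paths, because every branch contributes to it. In addition, overfitting concerns a policy selected under one objective and scored under another. Our proof works directly with the Bellman equation and does not use those results.

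## 7. Conclusion

In large random MDPs with a nearly correct deterministic model, regularization changes the cost of model errors from $\sigma\sqrt{2p}$ to the optimal $c_*p^{2/3}$. Planning with exploration rate $\epsilon$ has the same leading effect as multiplying the discount by $1-\epsilon(1-1/|A|)$. In this setting, that explains why the two loss curves mirror each other.

The theorem takes $|S|\to\infty$ first and gives no rate of convergence, so it is not a numerical prediction for ten-state experiments. It also does not cover stochastic learned models, where the planner averages over successors as well as actions. Finding the curve for those models is a natural next step.
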